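# Convergence of Adaptive Collapsed-Metropolis-within-Gibbs via the Last Regeneration

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive collapsed-Metropolis-within-Gibbs (AC-MWG) draws conditional samples from a variational autoencoder using proposals built from its own past. Its published convergence proof rests on an invariance theorem for the sampler given its history. We give a half-page proof of the convergence theorem that needs no such result: we condition on the last regeneration and keep only the paths that use older history entries. We also show that the invariance theorem fails for the sampler as defined, and that the order $1/t$ of our bound is optimal. For the slightly different kernel that the published proof analyses, a few further lines give invariance and geometric convergence.

## 1 Introduction

Imputing missing data with a variational autoencoder (VAE) requires samples of the latents given the observed variables. Simkus & Gutmann (2023), henceforth SG, introduced AC-MWG for this task. It is an independence Metropolis–Hastings sampler whose proposal is conditioned on a randomly chosen earlier imputation. Because it re-uses its past, *the standard theory of Markov chains does not apply directly*.

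The main theorem of SG (their Theorem A.2) states that AC-MWG converges in total variation if the likelihood is bounded and the proposal has a prior component. Their proof argues that the sampler eventually *regenerates*, that is, accepts an exact draw from the target, and then stays in the target distribution for ever. The second part takes a long calculation.

We observe that *it is enough to follow the sampler since its most recent regeneration*. This stretch is short, and during it the history hardly changes. In this paper we

- Identify two pitfalls of the existing argument, which determine how strong the theorem can be (section 3).
- Prove the theorem as stated, for the unmodified sampler and any initialisation, from first principles (section 4.1, Theorem 1).
- Give a short proof of invariance and geometric convergence for the kernel used in SG's calculation (section 4.2, Theorem 2).
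- Show on a synthetic VAE that the order of the bound in Theorem 1 cannot be improved (appendix B, Theorem 3).

The proof of Theorem 1 uses only the definitions in section 2.1.

## 2 Background: Convergence of AC-MWG

We first recall the sampler and the claim to be proved, and then the existing routes to such claims.

### 2.1 Problem and assumptions

Fix the observed values $x_{\mathrm{obs}}$, and write $x$ for the missing variables and $z$ for the latents. The target is $\pi(z)=p(z\mid x_{\mathrm{obs}})$, and imputations are drawn from $\pi(x\mid z)=p(x\mid x_{\mathrm{obs}},z)$. For $\epsilon\in(0,1)$, the proposal mixes the encoder $q$ with the prior:

$$q_x(z)=(1-\epsilon)\,q(z\mid x_{\mathrm{obs}},x)+\epsilon\,p(z). \tag{1}$$

A move from $z$ to $z'$ is accepted with probability

$$\rho_x(z,z')=\min\left\{1,\frac{\pi(z')\,q_x(z)}{\pi(z)\,q_x(z')}\right\}, \tag{2}$$

taken to be $1$ if the denominator vanishes.

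The sampler starts from a state $(z_0,x_0)$ and a one-entry history $H_0=(\hat x_0)$. This follows the text of SG's Section 4.1, since the empty initial history in their pseudocode cannot be sampled. Histories are lists, so repeated values count with multiplicity. Iteration $t\ge1$ has four steps.

1. **Selection.** Pick $\tilde x_t$ uniformly from $H_{t-1}$.
2. **Metropolis–Hastings move.** Propose $\tilde z_t\sim q_{\tilde x_t}$. Accept it as $z_t$ with probability $\rho_{\tilde x_t}(z_{t-1},\tilde z_t)$, and otherwise set $z_t=z_{t-1}$.
3. **Imputation.** Draw $x_t\sim\pi(x\mid z_t)$.
4. **History update.** Set $H_t=(x_0,\dots,x_{t-1})$ after an acceptance and $H_t=H_{t-1}$ after a rejection.

Let $p_t$ be the law of $z_t$, and let $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$, which is half the $L^1$ distance. SG's Theorem A.2 asserts that, if the likelihood is bounded, then *there exist* functions $a_\tau(x)\in(0,1]$ that satisfy the strong Doeblin condition

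$$q_x(z)\ge a_\tau(x)\,\pi(z)\quad\text{for all }x\text{ and }z, \tag{3}$$

and the bound

$$\|p_t-\pi\|_{\mathrm{TV}}\le \mathbb E\left[\prod_{\tau=1}^t\bigl(1-a_\tau(\tilde x_\tau)\bigr)\right]. \tag{4}$$

It concludes that finitely many iterations give an exact sample with probability arbitrarily close to one. As in SG's proof, this means that $p_t$ is a mixture in which the weight of $\pi$ tends to one.

### 2.2 Invariance given the history (Holden et al., 2009)

Holden et al. (2009) study independence samplers whose history records the point discarded at each iteration. This is the old state after an acceptance and the proposal after a rejection. They prove that a state that has law $\pi$ given the history keeps this property. Under (3) each iteration has some chance to regenerate, and invariance carries the law $\pi$ from the *first* regeneration to all later times. SG's Theorems A.1 and A.2 adapt these two steps to AC-MWG.

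### 2.3 Diminishing adaptation (Roberts & Rosenthal, 2007)

Roberts & Rosenthal (2007) do not need invariance given the history. Over a time window, they couple the adaptive sampler to a second chain whose kernel is frozen. This route needs a mixing bound for the frozen kernels, a bound on the distance between successive kernels, and a choice of window length. For AC-MWG it also needs control of the history length, which stalls during rejections and then jumps.

Giordani & Kohn (2010) give an accessible treatment of independence samplers under additional domination conditions on the proposals. Laitinen & Vihola (2024) treat ergodic averages using martingales and the Poisson equation.

## 3 Pitfalls of the invariance argument

Although SG's theorem asserts only that suitable $a_\tau$ exist, their proof works with the largest choice allowed by (3), namely $a_\tau(x)=\inf_z q_x(z)/\pi(z)$. With this choice (4) would give geometric convergence. That stronger statement is false, for two separate reasons. Appendix B verifies both on one synthetic VAE.

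**Pitfall I. The history reveals whether the proposal was accepted.** The proof of SG's Theorem A.1 cancels an acceptance term against a rejection term. The cancellation requires the new history entries to be generated from the discarded point *by the same rule in both cases*. In step 4, however, an acceptance adds entries and a rejection does not. In our example the sampler starts in the target distribution, independently of its history, and yet $\|p_t-\pi\|_{\mathrm{TV}}\ge 1/(512\,t)$ for all $t\ge4$. Hence AC-MWG is in general neither invariant nor geometrically convergent.

**Pitfall II. The Doeblin factors can depend on earlier regenerations.** The proof of SG's Theorem A.2 treats the product in (4) as the probability of no regeneration given $\tilde x_1,\dots,\tilde x_t$. But a regeneration affects the history, and thus the later selections. As a result, (4) can fail for factors that depend on $x$ even after pitfall I has been removed. Deterministic factors are not affected by this issue.

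## 4 Remedies

Section 4.1 changes the argument and leaves the sampler as it is. Section 4.2 changes the history update so that the invariance argument applies. The formal statements and proofs are in appendix A.

### 4.1 Conditioning on the last regeneration

Suppose that the last regeneration up to time $t$ occurred at time $s=t-k$. Then $z_s$ has law $\pi$ and is independent of the $s$ entries of $H_s$. Each later iteration up to time $t$ selects each of these entries with probability at least $1/t$. If we drop all other paths, what remains is a fraction $(s/t)^k$ of a Markov chain in equilibrium. Since $k$ has geometric tails, this fraction is $1-O(1/t)$ on average.

Theorem 1 makes this precise. If $p(x_{\mathrm{obs}}\mid z)\le M$ for all $z$, then (3) and (4) hold with

$$a_\tau\equiv\frac1{\tau+C},\qquad\text{where}\quad C=\frac{2}{\delta^3}\quad\text{and}\quad\delta=\frac{\epsilon\,p(x_{\mathrm{obs}})}{M}. \tag{5}$$

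Several ingredients are known. The minorisation of the independence sampler is classical (Mengersen & Tweedie, 1996), and SG derive it from the prior component as we do. Realising a minorisation by a coin is the splitting construction of Nummelin (1978). Comparison with a frozen kernel is the idea of section 2.3.

The closest argument we know is that of Atchadé & Wang (2015, Theorem 1). They condition on the last resampling time to obtain a sharp $1/t$ rate for importance-resampling MCMC. In their sampler the history comes from an independent auxiliary chain, and a fixed kernel acts between resampling times. In AC-MWG the kernel keeps adapting to the sampler's own output, and our addition is the one-line bound (7) that removes this dependence.

### 4.2 A symmetric history update

Let $y_t$ be the point discarded in step 2, so $y_t=z_{t-1}$ after an acceptance and $y_t=\tilde z_t$ after a rejection. Fix a kernel $W$, for example the decoder $\pi(x\mid z)$, and replace step 4 by the following.

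4′. **Symmetric history update.** Obtain $H_t$ by appending $w_t\sim W(\cdot\mid y_t)$ to $H_{t-1}$.

This is the update of Holden et al. (2009) passed through $W$, and it gives the kernel for which SG's cancellation is valid. Theorem 2 shows that this sampler is invariant and satisfies (4) for every deterministic choice allowed by (3). In particular, $\|p_t-\pi\|_{\mathrm{TV}}\le(1-\delta)^t$. The theorem also gives the correct form of (4) for factors that depend on $x$.

## 5 Discussion

The convergence of AC-MWG follows from two facts: the sampler regenerates at a fixed rate, and old entries make up most of its history. The resulting proof needs no invariance theorem, second chain, distance between kernels, or window length. It also gives more than (4), since it bounds $p_t$ from below by a multiple of $\pi$ on every set.

The choice of history update matters for the rate. The original update leaves a bias of order $1/t$ in the worst case, whereas the symmetric update converges geometrically at the cost of one extra decoder draw per iteration. These are worst-case statements about the law of a single iterate, and they do not bear on SG's empirical findings. We have not optimised the dependence on $\delta$.

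## A Convergence proofs

We answer two questions: (i) does AC-MWG approach its target, and (ii) what is gained by the symmetric update? In both cases we prove an inequality of measures $p_t\ge(1-b)\pi$. It says that $p_t=(1-b)\pi+b\nu$ for some probability measure $\nu$, and hence that $\|p_t-\pi\|_{\mathrm{TV}}\le b$.

The first theorem is SG's Theorem A.2, with explicit factors.

**Theorem 1.** *Suppose that $p(x_{\mathrm{obs}}\mid z)\le M$ for all $z$, and define $\delta$, $C$ and $a_\tau$ by (5). Then (3) holds and, for every initialisation of AC-MWG and every $t\ge1$,*

$$p_t\ge\frac{t}{t+C}\,\pi,\qquad\text{so that}\qquad\|p_t-\pi\|_{\mathrm{TV}}\le\frac{C}{t+C}=\prod_{\tau=1}^t(1-a_\tau).$$

*Thus $z_t$ is an exact sample with probability $t/(t+C)\to1$. The same bounds hold for $(z_t,x_t)$ and the joint target $\pi(z)\pi(x\mid z)$.*

*Proof.* **Regeneration.** Since $p(x_{\mathrm{obs}})\le M$, we have $0<\delta\le\epsilon<1$. Bayes' rule gives $q_x(z)\ge\epsilon p(z)\ge\delta\pi(z)$, which implies (3) because $a_\tau\le1/C\le\delta$. Accepted moves from $z$ therefore have density

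$$q_x(z')\,\rho_x(z,z')=\min\left\{q_x(z'),\ \frac{q_x(z)}{\pi(z)}\,\pi(z')\right\}\ge\delta\,\pi(z'), \tag{6}$$

where the second entry of the minimum is omitted if $\pi(z)=0$.

Hence we may run step 2 using independent coins, tossed in advance, that show heads with probability $\delta$. On heads, we propose and accept a fresh draw from $\pi$. On tails, we draw the proposal and the decision from the remainder of their joint law, renormalised. On tails the state thus moves by $R_x=(P_x-\delta\pi)/(1-\delta)$, where $P_x$ is the Metropolis–Hastings kernel with proposal $q_x$. Detailed balance gives $\pi P_x=\pi$, and so $\pi R_x=\pi$.

**The last regeneration.** Let $K\in\{0,\dots,t\}$ be the length of the final run of tails among the first $t$ coins. Condition on the coins, and suppose that $s=t-K\ge1$. Coin $s$ shows heads, so $H_s=(x_0,\dots,x_{s-1})$, and $z_s\sim\pi$ independently of $H_s$.

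Condition on $H_s$ as well. Every later history up to time $t$ contains $H_s$ and has at most $t$ entries. So, whatever the past, the transition kernel in each of the last $K$ iterations is at least

$$\frac1t\sum_{i=0}^{s-1}R_{x_i}. \tag{7}$$

This fixed kernel maps $\pi$ to $(s/t)\pi$. The conditional law of $z_t$ is therefore at least $(1-K/t)^K\pi$, a bound that is trivially true also when $K=t$.

**Averaging.** It follows that $p_t\ge(1-b)\pi$ with $b=\mathbb E\bigl[1-(1-K/t)^K\bigr]$. The variable $K$ is a geometric number of failures, with success probability $\delta$, truncated at $t$. Hence $b\le\mathbb P(K>0)=1-\delta$, and Bernoulli's inequality gives $tb\le\mathbb E[K^2]\le2/\delta^2$. Together these yield

$$(t+C)\,b\le 2/\delta^2+(1-\delta)\,C=C,$$

which is the claimed bound. The product of the factors $1-a_\tau=(\tau-1+C)/(\tau+C)$ telescopes to $C/(t+C)$. Finally, step 3 carries the bound over to $(z_t,x_t)$. ∎

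We now turn to question (ii). The plan of the next proof is that of Holden et al. (2009).

For any measurable $a_\tau(x)\in[0,1]$ satisfying (3), inequality (6) holds with $a_\tau(x)$ in place of $\delta$. We may therefore split step 2 of iteration $\tau$ with a coin that is tossed after the selection and shows heads with probability $a_\tau(\tilde x_\tau)$. Let $\mathbb E^*$ denote expectation for the process that uses the tails transition in every iteration. Where $a_\tau(x)=1$, this transition may be defined arbitrarily.

**Theorem 2.** *Consider the sampler with the symmetric update 4′.*

*(a) If $z_{t-1}\sim\pi$ independently of $H_{t-1}$, then $(z_t,x_t)\sim\pi(z)\pi(x\mid z)$ independently of $H_t$.*

*(b) For every initialisation and all $a_\tau$ satisfying (3),*

$$p_t\ge(1-b_t)\,\pi,\qquad\text{where}\quad b_t=\mathbb E^*\left[\prod_{\tau=1}^t\bigl(1-a_\tau(\tilde x_\tau)\bigr)\right].$$

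*In particular, (4) holds whenever the $a_\tau$ do not depend on $x$. Under the assumption of Theorem 1, taking $a_\tau\equiv\delta$ gives $\|p_t-\pi\|_{\mathrm{TV}}\le(1-\delta)^t$.*

*Proof.* (a) Condition on $H_{t-1}$ and $\tilde x_t=x$, and let $m(u,v)=\min\{\pi(u)q_x(v),\pi(v)q_x(u)\}$. The sampler keeps $u$ and discards $v$ either by accepting a move from $v$ to $u$ or by rejecting a move from $u$ to $v$. So $(z_t,y_t)$ has density

$$m(v,u)+\bigl[\pi(u)q_x(v)-m(u,v)\bigr]=\pi(u)\,q_x(v).$$

Thus $z_t\sim\pi$ independently of $(H_{t-1},y_t)$, and hence of $H_t$. Step 3 then gives the joint statement.

(b) Suppose that the first head occurs at iteration $s\le t$. Given this event, $z_s\sim\pi$ independently of $H_s$, because $H_s$ is built from $H_{s-1}$ and $y_s=z_{s-1}$. The event does not constrain later iterations, so (a) gives $z_t\sim\pi$ on it. By the chain rule, the probability that the first $t$ coins all show tails is $b_t$. ∎

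## B Verification of the pitfalls on a synthetic VAE

Let the prior be uniform on $[-1,1]$ and let $x_{\mathrm{obs}}$ be independent of $(z,x)$, so that the likelihood is constant and $\pi$ is the prior. Given $z$, let $x$ be uniform on whichever of $[-1,0)$ and $[0,1]$ contains $z$. We call these halves negative and positive. Let the encoder be uniform on $[0,1]$ for positive $x$, and uniform on $[-1,1]$ for negative $x$. Take $\epsilon=1/2$.

For negative $x$ we then have $q_x=\pi$. For positive $x$, the density $q_x$ equals $3/4$ on the positive half and $1/4$ on the negative half. The largest factor $a(x)=\inf_z q_x(z)/\pi(z)$ is therefore $1$ for negative $x$ and $1/2$ for positive $x$.

**Theorem 3.** *In this model the following hold.*

*(a) AC-MWG started from $(z_0,x_0)\sim\pi(z)\pi(x\mid z)$ and $H_0=(-1/2)$ satisfies $\|p_t-\pi\|_{\mathrm{TV}}\ge1/(512\,t)$ for all $t\ge4$.*

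*(b) The sampler with update 4′, with the decoder as $W$, started from $z_0=-1/2$ and $H_0=(1/2)$, violates (4) at $t=2$ for $a_\tau(x)=a(x)$.*

*Proof.* Since $\pi$ is uniform, the density of accepted moves in (6) is $\min\{q_x(z'),q_x(z)\}$. So if a fraction $h$ of the current history is positive, an iteration can be realised as follows.

- With probability $1-h/2\ge1/2$ it *refreshes*: it accepts a fresh draw from $\pi$.
- With probability $h/2$ it *holds*: a positive state accepts a positive proposal, whereas a negative state rejects a positive proposal.

A hold never changes the sign of the state.

(a) The first iteration refreshes. Let $E_s$ be the event that iteration $s$ refreshes, and let $h_s$ be the positive fraction of $(x_0,\dots,x_{s-1})$. Given $E_s$ and $h_s$, both signs of $z_s$ are equally likely.

During subsequent holds, a negative state leaves the history unchanged, while a positive state adds one positive entry per iteration. Decomposing by the last refresh gives

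$$\mathbb P(z_t\ge0)-\mathbb P(z_t<0)=\sum_{s=1}^t\frac1{2^{\,t-s+1}}\,\mathbb E\left[\mathbf 1_{E_s}\left(\prod_{j=0}^{t-s-1}\frac{sh_s+j}{s+j}-h_s^{\,t-s}\right)\right].$$

Every term is non-negative, because $(sh_s+j)/(s+j)\ge h_s$. Keep only the term $s=t-2\ge2$, in which the round bracket equals $h_s(1-h_s)/(s+1)$. Since $E_s$ has probability at least $1/2$ given the past,

$$\mathbb P(z_t\ge0)-\mathbb P(z_t<0)\ge\frac{\mathbb E[h_s(1-h_s)]}{16\,(s+1)}.$$

Now $s^2h_s(1-h_s)$ counts the pairs $0\le i<j<s$ for which $x_i$ and $x_j$ have opposite signs. Each pair does so with probability at least $1/4$, because iteration $j$ refreshes with probability at least $1/2$ given the past. Hence

$$\mathbb E[h_s(1-h_s)]\ge\frac{s-1}{8s}\ge\frac1{16}.$$

The difference of the two probabilities is thus at least $1/(256\,t)$, and the total variation distance is at least half of it.

(b) Each rejection discards a positive proposal, so the history stays entirely positive until the first acceptance. Two rejections in a row therefore have probability $1/4$. This gives $p_2$ an atom of mass $1/4$ at $z_0$, and so $\|p_2-\pi\|_{\mathrm{TV}}\ge1/4$.

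On the other hand, $\tilde x_1$ is positive. The selection $\tilde x_2$ is positive with probability $1$ after a rejection and $1/2$ after an acceptance, and hence with probability $3/4$ overall. The right-hand side of (4) is therefore $\frac12\cdot\frac12\cdot\frac34=\frac3{16}<\frac14$. ∎
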